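# Metric Distortion of Ranked Pairs and Schulze: Tight Bounds in Euclidean and $\ell_p$ Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Goel, Krishnaswamy and Munagala showed that Ranked Pairs and the Schulze rule have metric distortion at least 5. Kempe later showed that over arbitrary metrics their distortion is $\Theta(\sqrt m)$, where $m$ is the number of alternatives. We determine what happens when costs are Euclidean or $\ell_p$ distances. In $d$-dimensional Euclidean space, the worst-case distortion of both rules is exactly $2d+1$. So the lower bound of 5 already holds in the plane, and is tight there. With at most $m$ alternatives and $N$ agents, the Euclidean distortion is $\Theta(\min\{d,N,\sqrt{m/\log m}\})$. When dimension and number of agents are unrestricted, the distortion in $\ell_p$ is $\Theta(\sqrt{m/\log m})$ for each fixed $1<p<\infty$, and $\Theta(\sqrt m)$ for $p\in\{1,\infty\}$. These bounds also hold for the fairness ratio, and for every rule that selects a Split Cycle winner, however ties are broken.

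## 1 Introduction

A social choice rule receives one ranking of the alternatives from each agent and returns a winner. In the metric model of Anshelevich, Bhardwaj and Postl [2], agents and alternatives are points of a metric space, and each agent ranks the alternatives by distance. The rule does not see the distances. Its *distortion* is the worst-case ratio between the total distance from the agents to the winner and their total distance to the best alternative.

Ranked Pairs was conjectured in [2] to have distortion 3. Goel, Krishnaswamy and Munagala [6] refuted this with a lower bound of 5, which also applies to the Schulze rule. Kempe [10] then showed that the distortion of both rules lies asymptotically between $\frac{\sqrt2}{2}\sqrt m$ and $2\sqrt2\sqrt m$.

Both lower bounds use metrics designed for the purpose. Spatial models of voting usually assume more: costs are distances in a normed space, most often a Euclidean space of small dimension. This raises two questions. How many dimensions does it take for these rules to perform badly? And can growth of order $\sqrt m$ occur in Euclidean space at all? We answer both.

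**Warm-up example: distortion 5 in the plane.** Let $\theta=\pi/T$. Place alternatives $y_0,\dots,y_T$ on the unit circle, with $y_t$ at angle $(-1)^t t\theta$. Put $A$ agents on the circle at angle $\theta$, another $A$ at angle $-\theta$, and $A+1$ at the center. Pull the alternatives inward very slightly, so that the central agents prefer larger indices.

One of the two outer groups has angular distance $(t+1)\theta$ from $y_t$ and $t\theta$ from $y_{t+1}$. So at least $2A+1$ agents prefer $y_{t+1}$ to $y_t$. In any comparison, at most $2A$ agents prefer the smaller index. Ranked Pairs therefore elects $y_T$. As $T$ grows, the total costs of $y_T$ and $y_0$ tend to $5A+1$ and $A+1$, so their ratio approaches 5.

### 1.1 Our contributions

Our results apply to every *immune* rule (Section 2.1), a class that includes Ranked Pairs and Schulze with any tie-breaking. Each result holds both for the distortion and for the *fairness ratio* of [6], which compares the sums of the $k$ largest costs for all $k$ at once. Throughout, $m\ge2$.

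**Dependence on the dimension.**

**Result 1** (Theorems 1 and 4). *In $d$-dimensional Euclidean space, with no limit on the numbers of agents and alternatives, every immune rule has distortion exactly $2d+1$.*

**Dependence on the number of alternatives.**

**Result 2** (Theorems 2, 4 and 5). *In $d$-dimensional Euclidean space, with at most $m$ alternatives and $N$ agents, every immune rule has distortion*
$$\Theta\big(\min\{d,\ N,\ \sqrt{m/\log m}\}\big).$$
*The implied constants are absolute.*

Thus Euclidean distortion is unbounded, but no Euclidean construction, in any dimension, attains Kempe's rate. The logarithmic saving in the upper bound is our main technical step. It comes from a maximal inequality for the discrete Hilbert transform.

**Dependence on the norm.**

**Result 3** (Theorems 2–5). *In the sequence space $\ell_p$, with at most $m$ alternatives and $N$ agents, every immune rule has distortion*
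$$\Theta_p\big(\min\{N,\sqrt{m/\log m}\}\big)\ \text{ if }1<p<\infty,\qquad \Theta\big(\min\{N,\sqrt m\}\big)\ \text{ if }p\in\{1,\infty\}.$$

The case $p=1$ shows that Kempe's $\Omega(\sqrt m)$ bound holds even for Manhattan distances. We do not improve his constants for arbitrary metrics.

### 1.2 Related Literature

The closest works are [6] and [10]. From them we take the idea of a long chain of alternatives in which each link is opposed by few agents, together with extra agents who rank the chain in order. Kempe also isolated the path property that our upper bounds use.

The optimal distortion of deterministic rules is 3 [5]. For deterministic weighted-tournament rules, Lin and Wang [12] give a lower bound of 3.1828 and an upper bound of $1+2\sqrt2$, improving on [3, 15]. The effect of dimension has been studied for the single transferable vote by Anagnostides, Fotakis and Patsilinakos [1]. The case $d=1$ of Result 1 is the familiar bound for Condorcet winners.

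We also use several classical ideas. The supermajority threshold $d/(d+1)$ behind Theorem 4 is that of the centerpoint theorem and of Greenberg [7]. The walk by reflections in Theorem 1 is in the spirit of McKelvey's majority cycles [14]. The logarithm in Theorems 2 and 5 is the one familiar from triangular truncation of matrices [11].

## 2 Preliminaries

### 2.1 Social Choice Rules

An instance $\sigma$ has a set $\mathcal V$ of $N$ agents, each with a strict ranking of a set $\mathcal C$ of $m$ alternatives. In the weighted-tournament graph, the edge $c\to c'$ has weight $w(c,c')$, the number of agents who prefer $c$ to $c'$.

- **Ranked Pairs** scans the edges in non-increasing order of weight, and keeps each edge that does not close a cycle. It elects the source of the resulting graph.
- **Schulze** defines the strength of a path as its least edge weight. It elects an $x$ such that, for each $y$, the strongest path from $x$ to $y$ is at least as strong as every path from $y$ to $x$.

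**Definition 1.** An alternative $x$ is *immune* if, whenever $w(y,x)>N/2$, there is a path from $x$ to $y$ whose edges all have weight at least $w(y,x)$. A deterministic rule is *immune* if it always elects an immune alternative.

The immune alternatives are the Split Cycle winners of Holliday and Pacuit [8]. The first part of the next lemma is standard [10, Lemma 2.2].

**Lemma 1.** *Ranked Pairs and Schulze are immune. If $x$ is immune and $y\neq x$, then $w(x,y)\ge1$.*

*Proof.* If Ranked Pairs elects $x$, it discarded the edge $y\to x$. So it had already kept a path from $x$ to $y$ made of edges at least as heavy. For Schulze, the edge $y\to x$ is itself a path of strength $w(y,x)$.

If $w(x,y)=0$, immunity gives a path of unanimous edges from $x$ to $y$. Then every agent prefers $x$ to $y$, a contradiction. ∎

### 2.2 Costs in a normed space

We place agents and alternatives at points of a real normed space $X$, not necessarily distinct, and identify them with those points. The placement is *consistent* with $\sigma$ if $c\succ_v c'$ implies $\|v-c\|\le\|v-c'\|$. We write $\ell_2^d$ for $d$-dimensional Euclidean space.

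### 2.3 Distortion and fairness

Let $\phi_k(c)$ be the sum of the $k$ largest of the costs $\|v-c\|$, $v\in\mathcal V$. Let $\phi=\phi_N$ be the total cost.

The *distortion* of a rule $f$ in $X$ is the least $\alpha\ge1$ such that $\phi(f(\sigma))\le\alpha\,\phi(c)$ for every instance $\sigma$, every consistent placement in $X$, and every alternative $c$. The *fairness ratio* is defined in the same way, but requires $\phi_k(f(\sigma))\le\alpha\,\phi_k(c)$ for every $k$. When limits on $m$ and $N$ are given, only instances within those limits count.

The distortion is at most the fairness ratio. We therefore prove lower bounds on the former and upper bounds on the latter.

## 3 Lower bounds on distortion

### 3.1 Ladders

All three constructions force the winner in the same way.

**Definition 2.** A *ladder* consists of a center $u$, $n\geq 1$ points $v_j$, and points $y_0,\dots,y_T$, such that for every $0\le t<T$:

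1. $\|u-y_{t+1}\|<\|u-y_t\|$;
2. $\|v_j-y_{t+1}\|<\|v_j-y_t\|$ for all but at most one $j$.

Its instance of *multiplicity* $A\ge1$ has alternatives $y_0,\dots,y_T$, with $A$ agents at each $v_j$ and $A+1$ agents at $u$. Agents rank by distance and break ties arbitrarily.

**Lemma 2.** *On this instance every immune rule elects $y_T$.*

*Proof.* There are $N=(n+1)A+1$ agents, and $w(y_{t+1},y_t)\ge nA+1>N/2$. The agents at $u$ always prefer the larger index, so $w(y_s,y_{s'})\le nA$ whenever $s<s'$. Every path from $y_t$ to $y_{t+1}$ contains such an edge. Hence $y_t$ is not immune for $t<T$. ∎

In our constructions, all $y_t$ will be at the same positive distance from $u$, and we will verify only condition 2. This suffices. Replace $y_t$ by $u+(1-t\varepsilon)(y_t-u)$. For small $\varepsilon>0$ this gives condition 1, preserves the strict inequalities in condition 2, and changes all costs by arbitrarily little.

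### 3.2 Euclidean spaces of fixed dimension

**Theorem 1.** *For every $d\geq1$, every immune rule has distortion at least $2d+1$ in $\ell_2^d$.*

*Proof.* Let $u=0$, let $S$ be the unit sphere, and fix $e\in S$ and $0<\eta<1$. Consider the cap
$$\Gamma=\{z\in S:\langle z,e\rangle>1-\eta\}.$$
Choose linearly independent $v_1,\dots,v_d\in\Gamma$. Let $\nu_j$ be the unit vector that is orthogonal to all $v_i$ with $i\ne j$ and satisfies $\langle v_j,\nu_j\rangle>0$. We will walk on $S$ from $e$ into $-\Gamma$, decreasing the potential $P(y)=\sum_i\langle y,v_i\rangle$ at each step.

Let $y\in S\setminus(-\Gamma)$, and write $y=\sum_j\mu_jv_j$. Some $\mu_j$ is positive. Otherwise we would have
$$\langle -y,e\rangle>(1-\eta)\sum_j|\mu_j|\ge1-\eta,$$
which puts $y$ in $-\Gamma$. Since $\langle y,\nu_j\rangle=\mu_j\langle v_j,\nu_j\rangle$, compactness gives
$$\gamma:=\min_{y\in S\setminus(-\Gamma)}\ \max_j\ \langle y,\nu_j\rangle\langle v_j,\nu_j\rangle>0 .$$

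Given such a $y$, take a maximizing $j$. The reflection $y'=y-2\langle y,\nu_j\rangle\nu_j$ satisfies $P(y')\le P(y)-2\gamma$. We perturb $y'$ so that every $v_i$ with $i\ne j$ strictly gains.

Let $\bar y$ be the projection of $y$ onto $\nu_j^\perp$, so $\|\bar y\|<1$. Choose $b\in\nu_j^\perp$ with $\langle b,v_i\rangle=1$ for all $i\ne j$. For small $\delta>0$ put
$$y''=\bar y+\delta b-\sqrt{1-\|\bar y+\delta b\|^2}\;\nu_j\in S .$$
For $i\ne j$ we have $\langle y'',v_i\rangle=\langle y,v_i\rangle+\delta$, so $v_i$ is strictly closer to $y''$ than to $y$. Also $y''\to y'$ as $\delta\to0$, so we can ensure $P(y'')\le P(y)-\gamma$.

Start from $y_0=e$ and repeat the step $y\mapsto y''$. Since $P$ is bounded on $S$, we reach some $y_T\in-\Gamma$. This gives a ladder with $n=d$. As $\eta\to0$, every $v_j$ tends to $e$ and $y_T$ tends to $-e$. With multiplicity $A$, we get
$$\frac{\phi(y_T)}{\phi(y_0)}\longrightarrow\frac{2dA+A+1}{A+1}.$$
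Apply Lemma 2 and let $A\to\infty$. ∎

### 3.3 Short Euclidean ladders

To control the number of alternatives, we let the points $v_j$, $0\le j<n$, take turns as the exception in condition 2. Define the sawtooth function $s(i)=(i\bmod n)/n$, and let $\lambda_t=t/T$. Unless $j\equiv t+1\pmod n$, we have $s(t+1-j)=s(t-j)+1/n$. So for all other $j$, for $0\le t<T$, and for any constant $c\ge0$,
$$\lambda_{t+1}\big(s(t+1-j)+c\big)-\lambda_t\big(s(t-j)+c\big)\ge\frac{\lambda_{t+1}}n,\qquad \lambda_{t+1}^2-\lambda_t^2<\frac{2\lambda_{t+1}}T. \tag{1}$$

**Theorem 2.** *For every $n\ge2$ there is an instance in $\ell_2^{2n+2}$, with $n+2$ agents and at most $2n^2(1+\ln n)+2$ alternatives, on which every immune rule has cost more than $n/3$ times the optimum. Such an instance also exists in every infinite-dimensional normed space.*

*Proof.* We first express the sawtooth through inner products. Let $\omega=e^{2\pi\mathrm i/n}$, and expand $s(i)=\sum_{\xi=0}^{n-1}\hat s(\xi)\omega^{\xi i}$. Then $\hat s(0)=\frac{n-1}{2n}$, and for $\xi\neq0$,
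$$|\hat s(\xi)|=\frac1{n|\omega^{-\xi}-1|}=\frac1{2n\sin(\pi\xi/n)}\le\frac1{4\min\{\xi,n-\xi\}} .$$
Hence $\Lambda:=\sum_\xi|\hat s(\xi)|\le1+\ln n$. Define unit vectors in $\mathbb C^n=\mathbb R^{2n}$ by
$$a_t(\xi)=\frac{\hat s(\xi)\,\omega^{\xi t}}{\sqrt{\Lambda|\hat s(\xi)|}},\qquad b_j(\xi)=\sqrt{\frac{|\hat s(\xi)|}{\Lambda}}\;\omega^{\xi j}.$$
Their real inner product is $\langle a_t,b_j\rangle=s(t-j)/\Lambda$.

Let $T=\lceil2n^2\Lambda\rceil$. In $\mathbb R\oplus\mathbb R^{2n}\oplus\mathbb R$, put
$$u=(1,0,0),\qquad v_j=(0,b_j/n,0),\qquad y_t=\Big(\lambda_t^2,\ \lambda_ta_t,\ \lambda_t\sqrt{1-\lambda_t^2}\Big).$$
Then $\|y_t\|^2=2\lambda_t^2$ and $\|y_t-u\|=1$. Moreover,
$$\|y_t-v_j\|^2=2\lambda_t^2-\frac{2\lambda_ts(t-j)}{n\Lambda}+\frac1{n^2}.$$
If $j\not\equiv t+1\pmod n$, then (1) gives
$$\|y_{t+1}-v_j\|^2-\|y_t-v_j\|^2<\lambda_{t+1}\Big(\frac4T-\frac2{n^2\Lambda}\Big)\le0 .$$
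This verifies condition 2. With multiplicity 1, we have $\phi(y_0)=3$ and $\phi(y_T)\ge n(\sqrt2-1/n)+2>n$. Lemma 2 gives the first claim.

By Dvoretzky's theorem [4], every infinite-dimensional normed space contains a copy of $\ell_2^{2n+2}$ that preserves distances up to a factor arbitrarily close to 1. The ladder conditions and the cost comparison are finitely many strict inequalities, so they hold in a sufficiently accurate copy. ∎

### 3.4 Ladders in $\ell_1$

In $\ell_1$ we can avoid the logarithm, by replacing the Fourier expansion with the usual square-root decomposition of an interval.

**Theorem 3.** *For every perfect square $n\geq4$ there is an instance in $\ell_1$, with $n+2$ agents and $2n^2+1$ alternatives, on which every immune rule has cost more than $n/4$ times the optimum. The same holds in $\ell_\infty$.*

*Proof.* Split the indices $0,\dots,n-1$ into $\sqrt n$ consecutive blocks of equal size. Use one special coordinate, one coordinate per block, and one coordinate per index. For $0\le i,j<n$ define the following vectors, with all other entries zero.

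- The vector $b_j$ has a 1 in the special coordinate, at the block of $j$, and at the index $j$.
- The vector $a_i$ has $i/n$ in the special coordinate. It has a 1 at each block after the block of $i$, and at each index after $i$ within the block of $i$.

Extend $a_t$ periodically in $t$. Then $\|b_j\|_1=3$ and $\|a_t\|_1\le2\sqrt n$. For $0\le i<n$ we have
$$\langle a_i,b_j\rangle=i/n+\mathbf 1[j>i]=s(i-j)+j/n<2 .$$

Let $T=2n^2$ and $\alpha_t=1+n\lambda_t^2$. Note that $\alpha_t\ge2\sqrt n\,\lambda_t\ge\lambda_t\|a_t\|_1$. Put
$$u=(n+1,0,0),\qquad v_j=(0,0,b_j),\qquad y_t=\big(\alpha_t,\ \alpha_t-\lambda_t\|a_t\|_1,\ \lambda_ta_t\big).$$
Then $\|y_t-u\|_1=n+1$. For $x\in[0,1]$ and $b\in\{0,1\}$ we have $|x-b|=x+b-2xb$. Therefore
$$\|y_t-v_j\|_1=2\alpha_t+3-2\lambda_t\big(s(t-j)+j/n\big).$$
If $j\not\equiv t+1\pmod n$, then by (1) the change in this distance from $t$ to $t+1$ is less than $\lambda_{t+1}(4n/T-2/n)=0$. This verifies condition 2.

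With multiplicity 1, we have $\phi(y_0)=7n+2\le8n$ and $\phi(y_T)>2n^2$. Now apply Lemma 2. The claim for $\ell_\infty$ follows because every finite metric space embeds isometrically in $\ell_\infty$. ∎

## 4 Upper bounds on the fairness ratio

In this section $x$ is an immune alternative and $o$ is any other alternative.

### 4.1 Bounds in terms of the dimension and the number of agents

The next lemma is a many-to-one version of the matching argument that [6] uses for the Copeland rule.

**Lemma 3.** *Let $G=\{v\in\mathcal V:\|v-x\|\le\|v-o\|\}$, and let $D\ge0$ be an integer. If $|G|\ge N/(D+1)$, then $\phi_k(x)\le(2D+1)\phi_k(o)$ for all $k$.*

*Proof.* Since $|\mathcal V\setminus G|\le D|G|$, there is a map $g:\mathcal V\setminus G\to G$ that takes each value at most $D$ times. For $v\notin G$,
$$\|v-x\|\le\|v-o\|+\|o-g(v)\|+\|g(v)-x\|\le\|v-o\|+2\|g(v)-o\|.$$
For $v\in G$ we have $\|v-x\|\le\|v-o\|$. Sum these bounds over any $k$ agents. At most $k$ distinct images occur, each at most $D$ times, so the sum is at most $\phi_k(o)+2D\phi_k(o)$. ∎

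**Theorem 4.** *Every immune rule has fairness ratio at most $2N-1$ in any normed space, and at most $2d+1$ in $\ell_2^d$.*

*Proof.* The first bound follows from Lemma 1 and Lemma 3 with $D=N-1$.

For the second, call a set of agents *large* if it has more than $dN/(d+1)$ members. Any $d+1$ large sets share an agent. By Helly's theorem, some point $z$ lies in the convex hull of every large set.

Suppose that $|G|<N/(d+1)$. Then $\mathcal V\setminus G$ is large. It lies in the open half-space of points strictly closer to $o$ than to $x$, so $\|z-o\|<\|z-x\|$.

We also have $w(o,x)>dN/(d+1)\ge N/2$. By immunity, there is a path from $x$ to $o$ on which each edge $c\to c'$ is supported by a large set. The convex set $\{y:\|y-c\|\le\|y-c'\|\}$ contains that large set, so it contains $z$. Following the path gives $\|z-x\|\le\|z-o\|$, a contradiction.

Thus $|G|\ge N/(d+1)$, and Lemma 3 applies with $D=d$. ∎

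### 4.2 Bounds in terms of the number of alternatives

**Theorem 5.** *For $1<p<\infty$, every immune rule has fairness ratio $O_p(\sqrt{m/\log m})$ in $\ell_p$. In any normed space, its fairness ratio is $O(\sqrt m)$.*

The second statement is essentially Kempe's bound, and appears on the way to the first.

The idea is to follow a chain of alternatives from $o$ to $x$. An agent's cost can rise only at the few steps she opposes. Such a rise is visible in windows of every length around that step. Adding up logarithmically many scales produces a truncated Hilbert transform, which in $\ell_p$ is bounded on average.

We use two classical facts.

**Fact 1** (smoothness of $\ell_p$ [13, §1.e]). *Let $1<p<\infty$ and $\beta=\min\{p,2\}$. There is a constant $S_p$ such that, for all $y,v\in\ell_p$ with $y\ne0$,*
$$\|y+v\|+\|y-v\|-2\|y\|\le S_p\|v\|^\beta\|y\|^{1-\beta}.$$

**Fact 2** (the maximal discrete Hilbert transform; see [9]). *Let*
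$$\mathcal H_ra(\tau)=\sum_{j=1}^r\frac{a(\tau+j)-a(\tau-j)}j .$$
*For $1<q<\infty$ there is a constant $C_q$ such that every finitely supported $a:\mathbb Z\to\mathbb R$ satisfies*
$$\sum_\tau\sup_{r\ge1}|\mathcal H_ra(\tau)|^q\le C_q^q\sum_\tau|a(\tau)|^q .$$

Write $H_L=\sum_{h=1}^L1/h$. For a scalar or vector sequence $F$, define
$$K_rF(\tau)=\sum_{h=1}^r\frac1{h^2}\sum_{j=1}^h\big(F(\tau+j)-F(\tau+1-j)\big).$$
*Step $\tau$* means the move from $\tau$ to $\tau+1$.

**Lemma 4.** *Let $F:\mathbb Z\to\mathbb R$ be constant on $t\le0$ and on $t\ge T$, and let $E\subseteq\{0,\dots,T-1\}$. Suppose that $F$ does not increase at steps outside $E$, and that $F(t+h)-F(t)\le8$ for all $t$ and all $1\le h\le L$. Then*
$$H_L\,\big(F(T)-F(0)\big)\le\sum_{\tau\in E}\Big(8+\max_{1\le r\le L}K_rF(\tau)\Big).$$

*Proof.* Fix $h\le L$, and consider all windows of $h$ consecutive steps. Each step lies in $h$ windows, so the increments of $F$ over the windows sum to $h(F(T)-F(0))$. A window that avoids $E$ has nonpositive increment. Charge every other window to the first step of $E$ that it contains.

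For $\tau\in E$, let $g$ be its distance to the preceding member of $E$, with $g=\infty$ if there is none. The windows charged to $\tau$ start at $\tau+1-j$, for $1\le j\le\min\{h,g\}$.

- If $h\le g$, their increments sum to $\sum_{j=1}^h\big(F(\tau+j)-F(\tau+1-j)\big)$.
- If $h>g$, their increments sum to at most $8g$.

Multiply by $h^{-2}$ and sum over $h\le L$. The total over all windows becomes $H_L(F(T)-F(0))$. The charge to $\tau$ is at most $K_{\min\{g,L\}}F(\tau)+8$, because $\sum_{h>g}g/h^2\le1$ for finite $g$. ∎

**Lemma 5.** *Let $1<q<\infty$ and $T\ge L\geq1$. If $z:\mathbb Z\to\ell_q$ takes values in the unit ball, then*
$$\sum_{\tau=0}^{T-1}\max_{1\le r\le L}\|K_rz(\tau)\|_q\le(8+3C_q)\,T .$$

*Proof.* We first compare $K_r$ with $\mathcal H_r$. We have
$$K_rz(\tau)=\sum_{j=1}^rc_j\big(z(\tau+j)-z(\tau+1-j)\big),\qquad c_j=\sum_{h=j}^rh^{-2}.$$
Here $\frac1j-\frac1{r+1}\le c_j\le\frac1j+\frac1{j^2}$, so $\sum_{j\le r}|c_j-1/j|\le3$. Replacing $c_j$ by $1/j$ therefore changes the sum by a vector of norm at most 6. The result differs from $\mathcal H_rz(\tau)$ by
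$$\sum_{j=1}^r\frac{z(\tau-j)-z(\tau+1-j)}j=-z(\tau)+\sum_{j=1}^{r-1}\frac{z(\tau-j)}{j(j+1)}+\frac{z(\tau-r)}r,$$
which has norm at most 2. Thus $\|K_rz(\tau)\|_q\le8+\|\mathcal H_rz(\tau)\|_q$.

Set $z$ to zero outside $[-L,T+L-1]$. This affects none of the terms under consideration, and leaves at most $3T$ nonzero values. Applying Fact 2 to each coordinate sequence $z_i$ gives
$$\sum_{\tau=0}^{T-1}\max_{r\le L}\|\mathcal H_rz(\tau)\|_q^q\le\sum_i\sum_\tau\sup_r|\mathcal H_rz_i(\tau)|^q\le3T\,C_q^q .$$
By Hölder's inequality, $\sum_{\tau=0}^{T-1}\max_{r\le L}\|\mathcal H_rz(\tau)\|_q\le3C_qT$. ∎

*Proof of Theorem 5.* Translate so that $o=0$. An agent $v$ who prefers $x$ to $o$ has $\|v\|\ge\|x\|/2$, and Lemma 1 provides at least one such agent. So if $\phi(o)=0$, then $\|x\|=0$ and there is nothing to prove.

Otherwise, scale so that $\phi(o)=N$, and put $\rho=\|x\|$. Since $\phi_k(o)\ge k$,
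$$\phi_k(x)\le\phi_k(o)+k\rho\le(1+\rho)\phi_k(o).$$
It remains to bound $\rho$, and we may assume $\rho\ge32$.

*Step 1: a chain with little opposition.* We have $w(x,o)\le2N/\rho<N/2$. By immunity there is a simple path from $x$ to $o$ whose edge weights are all at least $N-2N/\rho$. List its vertices in reverse order, as $y_0=o,y_1,\dots$, ending at $x$. An agent *opposes* step $t$ if she prefers $y_t$ to $y_{t+1}$.

Let $U=\{v\in\mathcal V:\|v\|\le2\}$. By Markov's inequality $|U|\ge N/2$, so each step is opposed by at most a $4/\rho$ fraction of $U$. Put $L=\lfloor\rho/16\rfloor$. A union bound gives:
$$\text{for any set of at most $2L$ steps, some agent of $U$ opposes none of them.}\tag{2}$$
The triangle inequality through such an agent shows that $\|y_{t+h}\|\le\|y_t\|+4$ for $h\le2L$. Hence $\rho\le4\lceil m/(2L)\rceil$, and so $\rho=O(\sqrt m)$. This proves the second statement. From now on the space is $\ell_p$ with $1<p<\infty$.

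*Step 2: the far part of the chain.* Delete the vertices up to and including the last one of norm less than $\rho/2$. Renumber the rest as $y_0,\dots,y_T$. Then $T<m$, and
$$\|y_t\|\ge\rho/2\ \text{ for all }t,\qquad\|y_0\|\le\rho/2+4,\qquad\|y_T\|=\rho .$$
The norm rises by at most 4 per step, so $T\ge\rho/8-1\ge L$.

Set $y_t=y_0$ for $t<0$ and $y_t=y_T$ for $t>T$. Nobody opposes the added steps, so (2) still holds. For $v\in U$, let $F_v(t)=\|y_t-v\|$, and let $E_v$ be the set of steps that $v$ opposes. Then
$$F_v(T)-F_v(0)\ge\rho/2-8\ge\rho/4 .$$
We have $|F_v-F_{v'}|\le4$ for $v,v'\in U$. Together with (2), this gives $F_v(t+h)-F_v(t)\le8$ for $h\le L$. Lemma 4 now yields
$$\frac{\rho H_L}4\le\sum_{\tau\in E_v}\Big(8+\max_{r\le L}K_rF_v(\tau)\Big)\qquad\text{for every }v\in U.\tag{3}$$

*Step 3: linearizing the costs.* Let $q=p/(p-1)$. Let $z(t)\in\ell_q$ be the unit vector with $\langle z(t),y_t\rangle=\|y_t\|$. Define $e_v(t)$ by
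$$F_v(t)=\|y_t\|-\langle z(t),v\rangle+e_v(t).$$
Since $\|y_t\pm v\|\ge\|y_t\|\pm\langle z(t),v\rangle$, Fact 1 gives, for $v\in U$,
$$0\le e_v(t)\le\|y_t-v\|+\|y_t+v\|-2\|y_t\|\le\kappa:=S_p\,2^\beta(\rho/2)^{1-\beta}.$$
As $\beta>1$, we have $\kappa H_L\le1$ once $\rho$ exceeds a constant depending only on $p$. We may assume that it does.

Fix $\tau$. By (2), some $v'\in U$ opposes none of the steps $\tau+1-L,\dots,\tau+L-1$. For $r\le L$, every difference in $K_rF_{v'}(\tau)$ is then nonpositive. The term $\|y_t\|$ cancels in $F_v-F_{v'}$, so
$$
\begin{aligned}
K_rF_v(\tau)&\le K_r(F_v-F_{v'})(\tau)\\
&=\langle K_rz(\tau),v'-v\rangle+K_r(e_v-e_{v'})(\tau)\\
&\le4\|K_rz(\tau)\|_q+2\kappa H_L\\
&\le4\|K_rz(\tau)\|_q+2 .
\end{aligned}
$$

*Step 4: averaging.* Substitute this into (3) and average over $v\in U$. Each step lies in $E_v$ for at most a $4/\rho$ fraction of $U$. By Lemma 5,
$$\frac{\rho H_L}4\le\frac4\rho\sum_{\tau=0}^{T-1}\Big(10+4\max_{r\le L}\|K_rz(\tau)\|_q\Big)\le\frac{4\,(42+12C_q)\,T}{\rho}.$$
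Since $H_L\ge\ln(\rho/16)$ and $T<m$, we obtain $\rho^2\ln(\rho/16)=O_p(m)$. Either $\rho\le16m^{1/4}$, or $\ln(\rho/16)\ge\frac14\ln m$. In both cases $\rho=O_p(\sqrt{m/\log m})$. ∎

### 4.3 Combining the bounds

Result 1 follows from Theorems 1 and 4. The upper bounds in Results 2 and 3 follow from Theorems 4 and 5, since $\ell_2^d$ is a subspace of $\ell_2$.

For the lower bound in Result 2, take
$$n=\big\lfloor c\min\{d,N,\sqrt{m/\log m}\}\big\rfloor$$
with a small absolute constant $c>0$. If $n\ge2$, the instance of Theorem 2 respects all three limits. If $n<2$, the trivial lower bound of 1 suffices.

For Result 3 with $1<p<\infty$, make the same choice without $d$, and use the last sentence of Theorem 2. For $p\in\{1,\infty\}$, apply Theorem 3 with the largest perfect square $n\le c\min\{N,\sqrt m\}$, using the trivial bound if $n<4$.

## 5 Conclusions

Each Euclidean dimension adds exactly 2 to the worst-case distortion of Ranked Pairs, Schulze and every other immune rule. In high dimension the growth in $m$ depends on the norm: it is of order $\sqrt m$ in $\ell_1$ and $\ell_\infty$, and of order $\sqrt{m/\log m}$ in every other $\ell_p$.

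We leave two questions open. One is the leading constant of $\sqrt{m/\log m}$ in Euclidean space. The other is the dependence on dimension for other norms, where the set of points closer to one alternative than to another need not be convex.
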